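# The Price of Uncoupled Forking for Straggler Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel computation ends when its slowest job ends, so the best treatment of one straggler depends on the state of all the others. We bound what is lost by handling each job separately. Consider independent jobs that do not compete for servers, each an arbitrary finite decision process. We show that one common soft deadline brings mean completion time plus mean cost within a factor 2 of the best coordinated policy. Moreover, any coordinated policy can be replaced by an uncoupled one, with shared randomness, that has at most $1+\varepsilon$ times its mean cost and $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ times its mean completion time. This tradeoff is optimal as $\varepsilon\to0$.

We then consider *i.i.d.* replicas with any distribution bounded away from zero, with no limit on the number of servers or forks. For each feasible budget there is a fixed multi-fork schedule, independent of the number of jobs, that spends at most $\kappa+\varepsilon$ times the budget. Its mean completion time is within a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ of every adaptive policy that meets the budget and observes only job completions. The constant $\kappa\approx2.3645$ cannot be lowered.

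## I. Introduction

A stage of a distributed computation consists of many jobs, and the next stage waits for all of them. Systems shorten this wait by starting extra replicas of jobs that are running late [2]. Replicas consume server time, and the design problem is to balance completion time against this cost.

Badita, Parag and Aggarwal [1] proposed multi-fork schedules for this purpose. Each unfinished job receives $n_i$ more servers at a preset instant $t_i$. They computed both performance metrics for shifted exponential execution times, and left the choice of the instants and server counts as a research direction. Their schedules have two restrictions. The jobs are *uncoupled*, an assumption made for tractability, and no replica is cancelled before its job completes.

Both restrictions can matter. When one job is certain to be late, there is no reason to pay for speeding up the others. When a replica has run for too long, it may be cheaper to replace it. An optimal scheduler weighs such effects over a state space that is exponential in the number of jobs. It is therefore not clear that even the best multi-fork schedule is a good policy.

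We bound the price of each restriction, uniformly in the number of jobs. The result on uncoupling needs no model of replication. It allows heterogeneous jobs, correlated replicas within a job, hidden job sizes with known priors, progress reports and cancellation delays. The result on cancellation is for *i.i.d.* replicas.

### A. Related Work

Wang, Joshi and Wornell [3] analyze a single fork triggered by the number of completed jobs. Aktaş and Soljanin [4] analyze delayed redundancy and relaunch. Like [1], these works evaluate particular families of policies. When jobs compete for a fixed pool of machines, comparisons with the best adaptive policy appear in [5], [6]. We do not treat that setting.

The inequality $\max_kS_k\le t+\sum_k(S_k-t)_+$ underlies the bound of Lai and Robbins [7]. For independent *uncontrolled* variables, its best choice of $t$ loses at most $e/(e-1)$ in expectation [8], [9]. If a coordinator must finish with one job before examining the next, threshold arguments from prophet inequalities apply [10]. In that sequential case, Hitczenko's inequality for tangent sequences [11], [12] gives an uncoupled policy with unchanged marginals and at most twice the tail of the maximum. A real scheduler moves back and forth among the jobs, and Theorem 3 shows that unchanged marginals are then impossible at any constant price.

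Bounding interleaved decision processes by independent surrogate variables goes back to Whittle [13]; see also [14] and the cost amortization in [15]. Those bounds concern bandit and selection problems. Our surrogates are different, and come from a measure-valued martingale. We also use elementary symmetric polynomials to control tails, an idea from [16].

Luby, Sinclair and Zuckerman [17] found the least mean cost of completing one job by restarts, and Lemma 4 is a truncated form of their bound. Parallel restarts are studied in [18]. The variational problem that defines $\kappa$ is known from linear search and from reservation strategies for an exponential variable [19], [20].

### B. Main contributions

1. For independent finite decision processes with no shared capacity constraint, we prove that a common soft deadline is a 2-approximation for mean completion time plus mean cost. The policy is computed from single-job dynamic programs (Theorem 1 and Corollary 1).

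2. In the same model, we prove a decoupling theorem that controls the law of each job and the whole tail of the completion time (Theorem 2). Its tradeoff between cost and time is asymptotically optimal, including the leading constant (Theorem 3).

3. For *i.i.d.* replicas with a positive minimum execution time, and unlimited servers and forks, we give an explicit multi-fork schedule. At a constant-factor increase in cost, it comes within any fixed factor above one of the mean completion time of every adaptive policy that observes only completions (Theorem 4).

4. In that model, we prove that the worst-case cost of never cancelling is exactly the factor $\kappa$. Every larger cost factor suffices for a constant-factor guarantee on mean completion time (Theorem 5).

### C. Organization

Section II gives the two models. Section III analyzes uncoupled policies, and Section IV analyzes multi-fork schedules. Section V concludes. Two longer proofs are in the appendices.

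## II. System Model

There are $K$ jobs. Job $k$ has completion time $S_k$ and cost $W_k$, and
$$S=\max_{k}S_k,\qquad W=\sum_kW_k .$$
The server price, the tradeoff weight and the factor $1/K$ used in [1] can be absorbed into the unit of cost. The joint objective of [1] is then $\mathbb ES+\mathbb EW$. As in [1], jobs do not compete for servers.

### A. General jobs

Each job is a finite rooted tree whose vertices are its possible histories. The children of an inner vertex are partitioned among the available actions. Taking an action moves the job to one of that action's children, with given positive probabilities and fresh randomness. A leaf $v$ specifies a completion time $s(v)\ge0$ and a cost $w(v)\ge0$. Different jobs may have different trees.

A *local* policy chooses the actions of one job from that job's history. An *uncoupled* policy draws a shared random seed, which selects one local policy for each job. A *coordinated* policy repeatedly picks an unfinished job and an action for it, using a random seed and the histories of all jobs. This includes schedulers that act on all jobs in every time slot, since simultaneous actions can be taken one after another.

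**Problem 1.** Given a coordinated policy, find an uncoupled policy whose completion time and cost are as close to it as possible.

### B. Replicated jobs

Here time is continuous and servers are unlimited. Replicas have independent execution times, and those of job $k$ have distribution $F_k$. We assume only that $F_k$ is supported on $[c,\infty)$ for some $c>0$. No bound below depends on $c$.

A running replica costs one per unit time. A job completes when one of its replicas does, and its other replicas are then released. An *adaptive* policy may launch and cancel replicas at any time, using a random seed and the job completions seen so far. It launches finitely many replicas almost surely.

A *timer* for one job is a deterministic list of launch times $a_i$ and cancellation times $b_i\in(a_i,\infty]$, followed until the job completes. Write $H=-\ln(1-F)$. The cumulative hazard of a timer is
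$$\Lambda(t)=\sum_{i:\,a_i\le t}H\big(\min\{t,b_i\}-a_i\big).$$
The job is unfinished at time $t$ with probability $e^{-\Lambda(t)}$, and its mean cost is
$$\sum_i\int_{a_i}^{b_i}e^{-\Lambda(t)}\,dt. \tag{1}$$
Since $c>0$ and the number of launches is almost surely finite, a timer lists finitely many launches in $[0,t]$ whenever $F(t)<1$. A *multi-fork schedule* is a timer with every $b_i=\infty$. We allow it infinitely many forking instants.

We realize an adaptive policy with independent uniform variables $V_1,\dots,V_K$. Job $k$ remains unfinished while $V_k$ is less than the exponential of minus its accumulated hazard. Conditional on the seed and on $(V_l)_{l\ne k}$, the policy treats job $k$ according to a timer. We call this the *induced timer*. It is independent of $V_k$.

**Problem 2.** Given a budget, find a multi-fork schedule that competes with every adaptive policy meeting that budget.

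## III. Analysis

This section uses the model of Section II-A. For a vertex $v$ of job $k$ and a deadline $t\ge0$, define
$$\psi(v,t)=\min\ \mathbb E\big[W_k+(S_k-t)_+\big],$$
where the minimum is over local policies started at $v$. This function is nonincreasing in $t$. Let $\psi_k(t)$ be its value at the root, and set
$$U=\min_{t\ge0}\Big\{t+\sum_k\psi_k(t)\Big\}. \tag{2}$$

The *deadline policy* takes a minimizing $t$ and gives each job a local policy attaining $\psi_k(t)$. Since $S\le t+\sum_k(S_k-t)_+$, it satisfies
$$\mathbb ES+\mathbb EW\le U. \tag{3}$$
We will show that no coordinated policy does much better than $U$.

### A. Single Task

All measures below are finite, have no atoms, and live on $(0,U]$. We write $|\nu|$ for the total mass of $\nu$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_n$ be nonnegative nonincreasing functions with $\nu(t,\infty)\le\sum_i\phi_i(t)$ for all $t\ge0$. Then $\nu=\sum_i\nu_i$ for measures satisfying $\nu_i(t,\infty)\le\phi_i(t)$ for all $t\ge0$.*

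*Proof.* By induction it suffices to take $n=2$. Put
$$g(t)=\nu(t,\infty),\qquad g_2(t)=\sup_{u\ge t}\big(g(u)-\phi_1(u)\big)_+,\qquad g_1=g-g_2 .$$
Then $g_1\le\phi_1$, $g_2\le\phi_2$, and $g_2$ is nonincreasing. For $t\le u\le t'$ we have
$$g(u)-\phi_1(u)\le g(t)-\phi_1(t')\le g(t)-g(t')+g_2(t').$$
Hence $g_2(t)-g_2(t')\le g(t)-g(t')$, so $g_1$ is also nonincreasing. Both functions vanish at $U$. They are continuous because they are nonincreasing and have a continuous sum. They are therefore the tails of the required measures. ∎

**Lemma 2.** *Suppose $\nu(t,\infty)\le\psi_k(t)$ for all $t\ge0$. There are measures $\nu_v$, one for each vertex of job $k$ and equal to $\nu$ at the root, with the following properties.*

1. *Under any action at $v$, the measure at the next vertex has mean $\nu_v$.*
2. *At every leaf $v$ and for all $t\ge0$,*
$$\nu_v(t,\infty)\le w(v)+(s(v)-t)_+ . \tag{4}$$

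*Proof.* We work down the tree and maintain $\nu_v(t,\infty)\le\psi(v,t)$. If an action at $v$ leads to $v_i$ with probability $p_i$, then $\psi(v,t)\le\sum_ip_i\psi(v_i,t)$. Apply Lemma 1 with $\phi_i=p_i\psi(v_i,\cdot)$, and divide the $i$th part by $p_i$. At a leaf the maintained inequality is (4). ∎

We next turn each measure into a random variable. For $z\ge0$, let
$$f_\nu(z)=\max\Big\{\int\Big(1-\frac zx\Big)_+\nu(dx),\ \ |\nu|-z\Big\}. \tag{5}$$

**Lemma 3.** *There is a random variable $Z_\nu\ge0$ with $\mathbb E(Z_\nu-z)_+=f_\nu(z)$ for all $z\ge0$. For fixed $z$, the map $\nu\mapsto f_\nu(z)$ is convex. If (4) holds and $z\ge s(v)$, then $f_{\nu_v}(z)\le w(v)$.*

*Proof.* The function $f_\nu$ is continuous, convex, nonincreasing and eventually zero. It also satisfies $f_\nu(z)\ge f_\nu(0)-z$. Minus its right derivative is thus nonincreasing with values in $[0,1]$, and we take it as the tail of $Z_\nu$.

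Convexity in $\nu$ holds because (5) is a maximum of two affine functions of $\nu$. For the last claim, the first term of (5) is at most $\nu_v(z,\infty)\le w(v)$. The second is at most $w(v)$ by (4) with $t=0$. ∎

### B. Parallel Tasks

For an integer $r\ge1$, define
$$\delta_r=\min\{2^{-r},\,1/r!\},\qquad \rho_r=\frac1{1-\delta_r}.$$

**Theorem 1.** *In the model of Section II-A, every coordinated policy satisfies*
$$U\le\rho_r\,\big(r\,\mathbb ES+\mathbb EW\big)\qquad\text{for all integers }r\ge1 .$$

*Proof.* Assume $U>0$. Lebesgue measure on $(0,U]$ has tail $(U-t)_+$, which is at most $\sum_k\psi_k(t)$ by (2). Split it among the jobs by Lemma 1, and extend each part down its tree by Lemma 2.

Run the coordinated policy, and let $\nu_k$ be the measure at the current vertex of job $k$. In each step only one $\nu_k$ changes, and its conditional mean is preserved. The number of steps is bounded. We use two potentials, one for each term in $\delta_r$.

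*First potential.* For a collection $R$ of nonnegative numbers, padded with zeros, let $\operatorname{top}(R)$ be the sum of the $r$ largest, and let $z_R$ be the $r$th largest. For every $z\ge0$,
$$\operatorname{top}(R)\le rz+\sum_{x\in R}(x-z)_+, \tag{6}$$
with equality at $z=z_R$. Adding one number $x$ to $R$ increases $\operatorname{top}$ by exactly $(x-z_R)_+$. Define
$$G(\nu_1,\dots,\nu_K)=\mathbb E\operatorname{top}(Z_{\nu_1},\dots,Z_{\nu_K}),$$
where the $Z_{\nu_k}$ are independent. If $R$ consists of all these variables except the $k$th, then
$$G=\mathbb E\big[\operatorname{top}(R)+f_{\nu_k}(z_R)\big]. \tag{7}$$
By Lemma 3, $G$ is convex in each measure separately. It is therefore a submartingale along the run. At the end of the run, (6) with $z=S$ and Lemma 3 give
$$G\le rS+\sum_kf_{\nu_k}(S)\le rS+W .$$

To bound the initial value, replace the variables $Z_{\nu_k}$, one at a time, by independent Poisson processes $\Pi_k$ of intensity $\nu_k(dx)/x$. Let $R$ be the rest of the collection at the $k$th replacement. By (6) with $z=z_R$, adding $\Pi_k$ to $R$ increases $\operatorname{top}$ by at most $\sum_{x\in\Pi_k}(x-z_R)_+$. Given $R$, this has mean
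$$\int(1-z_R/x)_+\,\nu_k(dx)\le f_{\nu_k}(z_R).$$
Comparing with (7), no replacement increases the expectation.

The union of the $\Pi_k$ is a Poisson process of intensity $dx/x$ on $(0,U]$. Under $x=Ue^{-y}$ it becomes a unit-rate process on $[0,\infty)$, so its $j$th largest point has mean $2^{-j}U$. The initial value of $G$ is thus at least $(1-2^{-r})U$, and
$$(1-2^{-r})\,U\le r\,\mathbb ES+\mathbb EW. \tag{8}$$

*Second potential.* Summing over sets $I$ of $r+1$ jobs, define
$$\Phi=\sum_{|I|=r+1}\int\Big(\max_{k\in I}x_k\Big)^{-r}\prod_{k\in I}\nu_k(dx_k).$$
This is affine in each measure, so it is a martingale. Since the initial measures sum to Lebesgue measure, its initial value is at most
$$\frac1{(r+1)!}\int_{(0,U]^{r+1}}\big(\max_ix_i\big)^{-r}dx=\frac U{r!}.$$

We claim that at the end of the run
$$\sum_k|\nu_k|\le W+rS+\Phi. \tag{9}$$
If $S=0$, this follows from (4). Otherwise put $\alpha_k=\min\{1,\nu_k(0,S]/S\}$. Then $|\nu_k|\le W_k+S\alpha_k$, by (4) with $t=0$ when $\alpha_k=1$ and with $t=S$ when $\alpha_k<1$. Moreover,
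$$\sum_k\alpha_k\le r+\sum_{|I|=r+1}\prod_{k\in I}\alpha_k .$$
Indeed, both sides are affine in each coordinate, and at a vertex of the unit cube with $n$ ones the inequality reads $n\le r+\binom n{r+1}$. Finally, $S\prod_{k\in I}\alpha_k\le S^{-r}\prod_{k\in I}\nu_k(0,S]$, which is at most the term of $\Phi$ indexed by $I$. This proves (9).

The left side of (9) has mean $U$. Hence $(1-1/r!)\,U\le r\,\mathbb ES+\mathbb EW$, which together with (8) proves the theorem. ∎

**Corollary 1.** *In the model of Section II-A, the deadline policy has $\mathbb ES+\mathbb EW$ at most twice that of any coordinated policy. It can be computed in time polynomial in the total size of the job descriptions.*

*Proof.* The guarantee is (3) and Theorem 1 with $r=1$. The function minimized in (2) is concave between consecutive points of the set consisting of zero and all leaf completion times. It increases after the last such point. So it suffices to try these values of $t$, computing each $\psi_k(t)$ by backward induction. ∎

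Theorem 1 holds for arbitrary times and costs at the leaves. This freedom yields a statement about distributions.

**Theorem 2.** *In the model of Section II-A, let $P$ be the law of a coordinated policy and let $r\ge1$ be an integer. There is an uncoupled policy whose law $Q$ satisfies*
$$Q\{\text{job }k\text{ ends at }v\}\le\rho_r\,P\{\text{job }k\text{ ends at }v\}\quad\text{for all jobs }k\text{ and leaves }v,$$
$$Q\{S>t\}\le r\rho_r\,P\{S>t\}\quad\text{for all }t\ge0 .$$

*Proof.* It suffices to consider $t$ in the finite set $\{y_i\}$ consisting of zero and all leaf completion times. As $Q$ ranges over uncoupled policies, the vector of left-hand sides ranges over a polytope.

Suppose no point of this polytope meets all the bounds. By separation, there are nonnegative weights $w'(v)$ for the first family and $\beta_i$ for the second, such that every uncoupled policy violates the weighted sum of the bounds. Let $\varphi(s)=\sum_i\beta_i\mathbf 1\{s>y_i\}$, and let $W'$ be the sum of $w'$ over the leaves reached. The violation reads
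$$\mathbb E_Q[\varphi(S)+W']>\rho_r\,\mathbb E_P[r\varphi(S)+W'].$$

Now give each leaf the cost $w'(v)$ and the completion time $\varphi(s(v))$. Since $\varphi$ is nondecreasing, the new overall completion time is $\varphi(S)$. By (3) and Theorem 1, the deadline policy of this instance satisfies the opposite inequality, a contradiction. ∎

In particular, the mean of every nonnegative function of one job's history grows by at most the factor $\rho_r$. This covers the expected use of each resource at each time. The first few values are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Cost factor $\rho_r$ | 2 | 4/3 | 8/7 | 24/23 | 120/119 |
| Time factor $r\rho_r$ | 2 | 8/3 | 24/7 | 96/23 | 600/119 |

### C. Optimal Tradeoff

Let $\gamma(\varepsilon)$ be the least number with the following property. In every instance of Problem 1, some uncoupled policy has at most $1+\varepsilon$ times the mean cost and $\gamma(\varepsilon)$ times the mean completion time of the given coordinated policy.

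**Theorem 3.** *As $\varepsilon\to0$,*
$$\gamma(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*Proof.* For the upper bound, apply Theorem 2 with the least $r$ such that $r!\ge1+1/\varepsilon$. Then $\rho_r\le1+\varepsilon$, and Stirling's formula gives the stated growth.

For the lower bound, take $K$ jobs, each revealed at time zero to be *hard* with probability $p=1/(K\ln K)$. A job that is not hard completes at time zero for free. A hard job either pays 1 and completes at time zero, or completes at time 1 for free.

Consider the coordinator that pays for all hard jobs unless every job is hard, in which case it pays for none. It has $\mathbb ES=p^K$ and $\mathbb EW=Kp-Kp^K$.

Now take an uncoupled policy. Given its seed, let $\sigma\le Kp$ be the expected number of jobs that complete at time 1. These jobs are independent given the seed, so
$$\mathbb EW=Kp-\mathbb E\sigma,\qquad \mathbb ES\ge\mathbb E[\sigma-\sigma^2/2]\ge(1-Kp/2)\,\mathbb E\sigma .$$
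If $\varepsilon\le p^K$, the cost requirement forces $\mathbb E\sigma\ge Kp^K-\varepsilon Kp\ge K(1-p)p^K$. Therefore
$$\gamma(\varepsilon)\ge K(1-p)\Big(1-\frac1{2\ln K}\Big).$$
The largest $K$ with $(K\ln K)^K\le1/\varepsilon$ is asymptotic to $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. ∎

*Remark 1.* No uncoupled policy can improve the factor in Corollary 1 below $4/3$. Let one job complete for free at time 0 or 1, with equal probability. Let a second job choose between time 0 at cost $1/2$ and time 1 for free. Coordination achieves $3/4$, while every uncoupled policy has value 1.

## IV. Near-Optimal Multiple Forking

We now use the model of Section II-B. Its additional structure lets us construct the schedules directly, in continuous time. We have not optimized any constant in this section other than $\kappa$.

### A. Single Task

For an execution time $T$ with distribution $F$, define
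$$M(s)=\mathbb E\min\{T,s\},\qquad \ell(s)=\frac{M(s)}{F(s)},\qquad \ell_F=\inf_{s>0}\ell(s),$$
with $\ell(s)=\infty$ when $F(s)=0$. The quantity $\ell(s)$ is the mean cost of restarting one replica every $s$ time units [17].

**Lemma 4.** *For a job $k$ with distribution $F$, every adaptive policy satisfies*
$$\mathbb EW_k\ge P\{S_k\le t\}\,\inf_{0<s\le t}\ell(s)$$
*whenever $F(t)>0$. In particular, $\mathbb EW_k\ge\ell_F$ if the job completes almost surely.*

*Proof.* By conditioning, it suffices to consider a timer. Let $\theta_i$ be the time for which replica $i$ would run during $[0,t]$ if it never completed. This is independent of its execution time $T_i$. The mean cost is at least $\sum_i\mathbb EM(\theta_i)$.

If the job completes by time $t$, then $T_i\le\theta_i$ for some $i$. Hence $P\{S_k\le t\}\le\sum_i\mathbb EF(\theta_i)$. Since $\theta_i\le t$, comparing the two sums term by term proves the claim. ∎

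For a parameter $B\ge2\ell_F$, we define a multi-fork schedule $\Sigma(F,B)$. For $j\ge0$, let
$$B_j=4^jB,\qquad \tau_j=\min\{s>0:H(s)\ge s/B_j\},\qquad n_j=\lceil2B_j/\tau_j\rceil. \tag{10}$$
The schedule launches $n_0$ replicas at time $t_0=0$. It launches $n_j$ more at the first time $t_j$ at which the earlier batches leave the job unfinished with probability at most $e^{-2j}$. Forking instants may coincide.

For the shifted exponential distribution of [1], with shift $c$ and rate $\mu$, this gives $n_j=\lceil2(4^jB-1/\mu)/c\rceil$.

**Lemma 5.** *The schedule $\Sigma(F,B)$ is well defined and has mean cost at most $8B$. Let $\Lambda_B$ be its cumulative hazard, and let $0<\eta\le1/4$. Every timer with mean cost at most $\eta^2B/8$ has a cumulative hazard $\Lambda$ satisfying*
$$e^{-\Lambda(t)}\ge\min\big\{1-\eta,\ e^{-\Lambda_B(t/(1-\eta))}\big\}\qquad\text{for all }t\ge0 .$$

*Proof.* See Appendix A. ∎

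A second schedule is slower but cheaper. Define
$$\kappa=\inf\Big\{\sum_{n\ge1}x_ne^{-x_{n-1}}:\ 0=x_0<x_1<x_2<\cdots,\ x_n\to\infty\Big\}. \tag{11}$$
The choice $x_n=n$ shows that $\kappa<3$. Numerically $\kappa\approx2.3645$ (see [19], [20] for this problem). The proofs use only the definition.

**Lemma 6.** *Let $F(\tau)>0$, $\varepsilon>0$, $\Gamma\ge0$, and let $J$ be a positive integer. There is a multi-fork schedule with forking instants $0,\tau,2\tau,\dots$ for which*
$$\frac{\mathbb EW_1}{\ell(\tau)}+\Gamma\,P\{S_1>2J\tau\}\le\kappa+\varepsilon+\Gamma e^{-J}.$$

*Proof.* See Appendix B. ∎

### B. Parallel Tasks

Fix budgets $w_k\ge\ell_{F_k}$. By Lemma 4, no policy can complete the jobs on smaller budgets. We call an adaptive policy *feasible* if $\mathbb EW_k\le w_k$ for all $k$.

**Theorem 4.** *In the model of Section II-B, let $0<\eta\le1/4$ and run $\Sigma(F_k,8w_k/\eta^4)$ on job $k$. Then job $k$ has mean cost at most $64w_k/\eta^4$. The overall completion time $S^\circ$ satisfies*
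$$P\Big\{S^\circ>\frac t{1-\eta}\Big\}\le\frac{P\{S>t\}}{1-2\eta}\qquad\text{for all }t\ge0,$$
*where $S$ is the completion time of any feasible adaptive policy. In particular, $\mathbb ES^\circ\le\mathbb ES/((1-\eta)(1-2\eta))$.*

*Proof.* The cost bound is part of Lemma 5. Fix $t$, and put
$$p_k=\min\big\{1-\eta,\ P\{S_k^\circ>t/(1-\eta)\}\big\}.$$
Call job $k$ *expensive* if its induced timer has mean cost above $w_k/\eta^2$. This event has probability at most $\eta^2$ and is independent of $V_k$.

If job $k$ is not expensive and $V_k<p_k$, then $S_k>t$ by Lemma 5. So for any numbers $q_k\in[0,p_k]$ with sum $\sigma$,
$$P\{S>t\}\ge\pi-\eta^2\sigma,\qquad\text{where }\ \pi=1-\prod_k(1-q_k)\ge\frac\sigma{1+\sigma}.$$

If $\sum_kp_k\ge1/\eta-1$, choose the $q_k$ so that $\sigma=1/\eta-1$. Then $P\{S>t\}\ge1-2\eta$, and the claim holds.

Otherwise choose $q_k=p_k$. Then $\sigma\le(1+\sigma)\pi\le\pi/\eta$, so $P\{S>t\}\ge(1-\eta)\pi$. Either some $p_k$ equals $1-\eta$, or $\pi=P\{S^\circ>t/(1-\eta)\}$. In both cases $\pi\ge(1-\eta)P\{S^\circ>t/(1-\eta)\}$, and the claim follows from $(1-\eta)^2\ge1-2\eta$. Integrating over $t$ gives the bound on the means. ∎

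**Theorem 5.** *The following statements hold in the model of Section II-B, with an absolute constant $C$.*

*(i) For $0<\varepsilon<1$, each job $k$ has a multi-fork schedule that depends only on $(F_k,w_k,\varepsilon)$ and has mean cost at most $(\kappa+\varepsilon)w_k$. The overall completion time $S^\circ$ of these schedules satisfies*
$$\mathbb ES^\circ\le\frac C\varepsilon\ln\Big(\frac2\varepsilon\Big)\,\mathbb ES$$
*for every feasible adaptive policy.*

*(ii) For every $\kappa'<\kappa$, there are a two-point distribution and a budget $w$ with the following properties. An adaptive policy with $\mathbb ES<\infty$ has mean cost $w$ per job. Every adaptive policy that completes the jobs without cancelling a replica of an unfinished job has mean cost above $\kappa'w$ per job.*

*Proof.* (i) Fix a job and drop its index from $F$ and $w$. The set $\{s:\ell(s)\le(1+\varepsilon)w\}$ is nonempty and bounded below by $c$. Choose $\tau$ in this set, at most twice its infimum. Put $\Gamma=2^{14}$ and $J=\lceil\ln(\Gamma/\varepsilon)\rceil$.

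Run the schedule of Lemma 6. From time $2J\tau$ onward, also run the schedule of Theorem 4 with $\eta=1/4$, whose mean cost on its own is at most $\Gamma w$. The union of the two is a multi-fork schedule.

Each part can only shorten the time for which the other runs, and the second is used only if the job is unfinished at time $2J\tau$. By Lemma 6, the total mean cost is at most
$$(1+\varepsilon)w\,(\kappa+\varepsilon+\Gamma e^{-J})\le(\kappa+7\varepsilon)w .$$

Consider a feasible adaptive policy with $\mathbb ES<\infty$, and let $t=2\mathbb ES/\varepsilon$. Markov's inequality and Lemma 4 give
$$\inf_{s\le t}\ell(s)\le\frac w{1-\varepsilon/2}<(1+\varepsilon)w .$$
Thus $\tau\le4\mathbb ES/\varepsilon$ for every job. Applying Theorem 4 to the second parts alone,
$$\mathbb ES^\circ\le\Big(\frac{8J}\varepsilon+\frac83\Big)\mathbb ES .$$
Replacing $\varepsilon$ by $\varepsilon/7$ proves (i).

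(ii) Let $T=1$ with probability $p$, and otherwise let $T=D$, a large integer. Restarting one replica after every time unit has mean cost $w=1/p$ per job and finite $\mathbb ES$.

For the lower bound it suffices to consider an induced timer, which is now a multi-fork schedule. Shift its first launch to time zero, and let $N(t)$ count its launches up to time $t$. Put $a=-\ln(1-p)$. For $t<D$ the job is unfinished with probability $e^{-aN(t-1)}$. By (1), its mean cost is at least
$$\frac1a\int_0^1\sum_{n=1}^Dx_ne^{-x_{n-1}}\,d\theta,\qquad x_n=aN(\theta+n-1).$$

For each $\theta\in[0,1)$ we have $x_0=0$ and $a\le x_1\le\dots\le x_D$. Every summand is at least $ae^{-x_D}$, so a sum below $\kappa$ forces $x_D>\ln(aD/\kappa)$. In that case, extend the sequence by $x_D+1,x_D+2,\dots$ and delete repeated values. The result is admissible in (11), and the sum has increased by at most $3(x_D+1)e^{-x_D}$.

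Hence the sum is at least $\kappa-o(1)$ as $D\to\infty$, uniformly over schedules and $\theta$. The mean cost is at least $(\kappa-o(1))\,(p/a)\,w$. Since $p/a\to1$ as $p\to0$, taking $p$ small and then $D$ large proves (ii). ∎

**Corollary 2.** *In the model of Section II-B, suppose all jobs have distribution $F$, and that only the average cost is constrained, by $\mathbb EW/K\le w$ with $w\ge\ell_F$. Then the conclusions of Theorems 4 and 5(i) hold with $w_k=w$. In each case all jobs use the same schedule, and it does not depend on $K$.*

*Proof.* Relabel the jobs by a uniformly random permutation. This preserves the law of $S$ and gives $\mathbb EW_k\le w$ for every $k$. ∎

Consequently, with unlimited servers and forks, the best identical multi-fork schedule for the joint objective of [1] is within an absolute constant factor of the best adaptive policy. This holds for every $K$, every tradeoff weight and every distribution allowed in Section II-B.

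## V. Conclusions and Future Work

For independent finite decision processes that do not compete for servers, coordination improves mean completion time plus cost by at most a factor 2. One common deadline achieves this guarantee, so the design problem reduces to single-job problems. For *i.i.d.* replicas with a positive minimum execution time, and unlimited servers and forks, preset forks without cancellation are enough. They achieve a constant factor in mean completion time at any cost factor above $\kappa$, and no cost factor below $\kappa$ is possible in general.

We have not determined the exact worst-case value of coordination, which lies between $4/3$ and $2$. Nor do we claim that the dependence on $\eta$ and $\varepsilon$ in Theorems 4 and 5 is optimal. It would also be useful to extend Theorem 2 to jobs with precedence constraints, where a job's importance depends on more than one maximum.

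## Appendix A. Proof of Lemma 5

*The schedule is well defined.* Suppose $H(s)<s/B$ for all $s\in(0,B]$. Then $M(s)\ge B(1-e^{-s/B})\ge BF(s)$ for $s\le B$, and $M(s)\ge(1-1/e)B$ for $s>B$. This gives $\ell_F>B/2$, a contradiction.

Since $H$ is right-continuous and vanishes below $c$, the minima in (10) exist, and
$$B\ge\tau_0\ge\tau_1\ge\dots\ge c .$$
Batch $j$ contributes hazard $n_jH(\tau_j)\ge2$ within time $\tau_j$. Therefore $t_j\le t_{j+1}\le t_j+\tau_j$.

*Cost.* During $[t_j,t_{j+1})$ the job is unfinished with probability at most $e^{-2j}$. For $i\le j$ we have $n_i\tau_j\le n_i\tau_i\le3B_i$. The mean cost is thus at most
$$\sum_{j\ge0}e^{-2j}\sum_{i\le j}3B_i=\frac{3B}{(1-4e^{-2})(1-e^{-2})}<8B .$$

*Comparison.* If $F(t)=1$, batch 0 has surely completed by time $t$ and the claim is trivial. So we consider only times $t$ with $F(t)<1$, at which $\Lambda$ is a finite sum of finite terms. Let $u_j=\inf\{u\ge0:\Lambda(u)\ge j\ln2\}$.

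Take a replica of the competing timer that was launched at time $a$ and has run for a time $s>0$ by time $t$. Assign it to the class
$$j=\lfloor\Lambda(a+\eta s)/\ln2\rfloor .$$
Its contribution to (1) is at least $\eta s\,2^{-j-1}$. The running times in class $j$ therefore sum to at most
$$\frac{2^{j+1}}\eta\cdot\frac{\eta^2B}8=\frac{2^j\eta B}4. \tag{12}$$

Call a replica of class $j$ *short* if $s<\tau_j$, and *long* otherwise. A short replica has $H(s)<s/B_j$. By (12), all short replicas together contribute hazard at most $\sum_j\eta2^{-j}/4=\eta/2$.

Again by (12), class $j$ has at most $2^j\eta B/(4\tau_j)\le n_j/8$ long replicas. Each satisfies $u_j\le a+\eta s$ and $a+s\le t$, so
$$s\le\frac{t-u_j}{1-\eta}.$$

Suppose that $t_j\le u_j/(1-\eta)$ for every nonempty class $j$. At time $t/(1-\eta)$, each of our $n_j$ replicas in batch $j$ is then at least as old as every long replica of class $j$. The batches indexed by the nonempty classes thus contribute hazard at least
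$$8\big(\Lambda(t)-\eta/2\big). \tag{13}$$

We prove $t_j\le u_j/(1-\eta)$ by induction, for all $j$ with $F(u_j)<1$. It holds for $j=0$. For $j\ge1$, apply the classification at $t=u_j$. Since $a+\eta s<u_j$, only classes below $j$ occur. By (13), the batches below $j$ have accumulated hazard at least $8(j\ln2-\eta/2)\ge2j$ by time $u_j/(1-\eta)$. This completes the induction.

Hence $\Lambda_B(t/(1-\eta))\ge8\Lambda(t)-4\eta$. If $\Lambda(t)\ge\eta$, the right side is at least $\Lambda(t)$. Otherwise $e^{-\Lambda(t)}\ge1-\eta$. In both cases the lemma follows. ∎

## Appendix B. Proof of Lemma 6

Take a sequence in (11) with value at most $\kappa+\varepsilon$, and let $d_n=x_n-x_{n-1}$. Deleting $x_n$ changes the value by
$$e^{-x_{n-1}}\big[x_{n+1}(1-e^{-d_n})-x_n\big].$$
Since $x_{n+1}d_n\le x_n(d_n+d_{n+1})$, this change is nonpositive when $d_n+d_{n+1}\le1$. Deleting such terms from left to right, we may assume $x_{n+1}-x_{n-1}>1$ for all $n\ge1$. In particular, $x_{2J}\ge J$.

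Put $p=F(\tau)$ and $q=1-p$, with the convention $0^0=1$. Let $N_n$ count the points in $[0,x_n]$ of a Poisson process of rate $1/p$. Independent increments give
$$\mathbb E\,q^{N_n}=e^{-x_n},\qquad p\,\mathbb E\big[N_nq^{N_{n-1}}\big]=(x_n-px_{n-1})\,e^{-x_{n-1}}\le x_ne^{-x_{n-1}} .$$
Some realization with $N_n\to\infty$ therefore satisfies
$$p\sum_{n\ge1}N_nq^{N_{n-1}}+\Gamma q^{N_{2J}}\le\kappa+\varepsilon+\Gamma e^{-J}. \tag{14}$$
Deleting repeated values and reindexing does not increase the left side. So we may assume $0=N_0<N_1<N_2<\cdots$.

At time $(n-1)\tau$, raise the number of replicas to $N_n$. The job is unfinished at that time with probability at most $q^{N_{n-1}}$. At least one fresh replica starts then, so given that the job is unfinished, its mean running time in the next $\tau$ time units is at most $M(\tau)=p\,\ell(\tau)$. Thus
$$\mathbb EW_1\le\ell(\tau)\,p\sum_{n\ge1}N_nq^{N_{n-1}},\qquad P\{S_1>2J\tau\}\le q^{N_{2J}},$$
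and (14) proves the lemma. ∎
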